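\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Eff}{\mathrm{PairEff}}
\newcommand{\dmin}{d^{\mathsf b}_{\min}}

\title{An Exponential Potential for Online RL with Value Envelopes:\\ A Short Proof}
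\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Reboul and Halconruy for
$Q$-shaping, an optimistic algorithm guided by upper and lower value envelopes
learned offline. The proof uses the exponential of the value error as a
potential. Markov's inequality compares the empirical mean of the error with
the true mean of the potential, and the potential telescopes along an episode.
This replaces the usual coordinatewise Bernstein bounds and the recursion or
total-variance estimate that follows them. The only result we import is the
scalar empirical Bernstein inequality from which the algorithm takes its bonus.
We recover the theorem for the same algorithm, with its explicit constants.
We also remove its additive $\sqrt{T}$ terms and a factor of the horizon from
its lower-order term.
\end{abstract}

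\section{Introduction}

\subsection{Motivation}

An agent that knows bounds on the optimal value function should have less to
explore. \citet{reboul2025} make this precise for bounds computed from offline
data, which they call \emph{value envelopes}. Consider $T$ episodes of length
$H$ in a model with $S$ states. Let $D$ be the width of the envelopes, $R$
their range, and $m$ the number of state--action pairs that they do not rule
out. The main result of that paper, its Theorem~1, states that with probability
at least $1-4\delta$ the $Q$-shaping algorithm has
\begin{equation}\label{eq:source}
\Reg(T)\le R\,\tO\big(\sqrt{THm}+m+\sqrt T\big)
        +D\,\tO\big(\sqrt{THm}+SHm+SH\sqrt T\big).
\end{equation}

The difficulty lies in the \emph{correction term} $(\hP-P)(\hV-V^\star)$, whose
two factors depend on the same samples. The standard analyses estimate each
coordinate of $\hP-P$ and assemble these estimates into a bound involving the
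mean or the variance of $\hV-V^\star$. A further argument must then control
that mean or variance. We ask:
\begin{center}
\emph{Can the correction term be made to \textbf{telescope} directly?}
\end{center}

\subsection{Contributions}

It can, after exponentiating the error $\hV-V^\star$. This has three
consequences.
\begin{enumerate}
\item We prove \eqref{eq:source} by a shorter argument
(Theorem~\ref{thm:main}). The correction term needs only Markov's inequality,
a union bound, and $\ln u\le u-1$.
\item The argument gives the sharper bound $\tO(R\sqrt{THm}+Rm+DSm)$.
\item The offline-to-online bound of \citet[Theorem~2]{reboul2025} follows from
a crude estimate of the learned width (Theorem~\ref{thm:offline}).
\end{enumerate}

\subsection{Organization of the paper}

Sections~\ref{sec:setting} and~\ref{sec:method} recall the model and the
algorithms. Section~\ref{sec:bounds} states the bounds and outlines the
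argument, and Section~\ref{sec:discussion} comments on its scope.
Appendix~\ref{app:main} proves the main theorem and Appendix~\ref{app:offline}
its offline consequence. Two standard inequalities are recorded in
Appendix~\ref{app:tech}.

\subsection{Related work}

\paragraph{Shaping with prior knowledge}
\citet{gupta2022} use an approximate value function to scale the bonus and clip
the estimates of UCBVI \citep{azar2017}. \citet{reboul2025} extend this to
random envelopes, and theirs is the only proof of \eqref{eq:source} that we
know. From these two papers we keep the verification of the bonus, the
optimism induction, and the observation that clipping excludes some pairs.
These are \eqref{eq:bonusvalid} and Lemma~\ref{lem:order} below.

\paragraph{The correction term}
Both papers follow \citet{azar2017}: they bound the correction term by $1/H$
times the next-step error plus a remainder, and unroll a recursion with ratio
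$1+1/H$. A sharper method bounds the total variance of the error by telescoping
its powers \citep{zhang2021} or just its square
\citep{chen2021,lee2025,goo2026}. This is the closest precedent for our
potential, and it is known to save a factor $H$ in the lower-order term of
other algorithms. It requires coordinatewise deviation bounds, their conversion
into a variance bound, the telescoping identity, and a step that absorbs the
variance. With the exponential potential, no variance of the error appears.

\paragraph{Entropy methods}
Our inequality \eqref{eq:types} is classical. It is the method of types
\citep{csiszar1998} written in the variational form of \citet{donsker1975}, and
we prove it directly. \citet{talebi2018} and \citet{menard2021} use that
variational form in RL, but relax it to a Bernstein inequality. Exponentiating
a Bellman equation is familiar from risk-sensitive control \citep{howard1972}.
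Our contribution is to leave the inequality unrelaxed and apply this transform
to the estimation error.

\section{Statistical setting}\label{sec:setting}

\paragraph{Markov decision process}
The $S$ states are partitioned into layers $\cS_1,\dots,\cS_H$, followed by a
terminal layer $\cS_{H+1}=\{\perp\}$. There are $A$ actions. A pair $x=(s,a)$
with $s\in\cS_h$ has a known reward $r(x)\in[0,1]$ and an unknown next-state
law $P_x$ on $\cS_{h+1}$. Let $d\le S$ be the largest support size of the laws
$P_x$. For a law $p$ and a function $v$, we write $pv$ for the mean and
$\sd_p(v)$ for the standard deviation.

A state determines its layer, so value functions carry no index $h$. All of
them vanish at $\perp$. We write $V^\pi$ for the value of a policy $\pi$. The
optimal values satisfy $Q^\star(x)=r(x)+P_xV^\star$ and
$V^\star(s)=\max_aQ^\star(s,a)$.

\paragraph{Online interaction}
Episode $t$ starts at a state $s^t_1\in\cS_1$ drawn from a fixed law. It
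follows a policy $\pi^t$ and visits pairs $x^t_1,\dots,x^t_H$. The regret is
\[
\Reg(T)=\sum_{t=1}^T\big(V^\star(s^t_1)-V^{\pi^t}(s^t_1)\big).
\]
As usual, we realize the transitions by independent variables
$Y_{x,i}\sim P_x$, where $Y_{x,i}$ is the state reached after the $i$-th visit
to $x$. These variables, the initial states and the offline data are mutually
independent. Throughout, $\delta\in(0,1)$, and $\tO$ omits factors
polylogarithmic in $T,S,A,H,1/\delta$.

\section{Method: Envelope Shaping}\label{sec:method}

The definitions in this section are those of \citet{reboul2025}, with the
bonuses as specified in full in their appendix.

\subsection{Value envelopes}

\begin{assumption}\label{ass:env}
The offline phase produces functions $\tW,\tU$ on pairs which, with probability
at least $1-\delta$, are \emph{valid}: $\tW\le Q^\star\le\tU$ everywhere.
\end{assumption}

Put $W(s)=\max_a\tW(s,a)$, $U(s)=\max_a\tU(s,a)$ and $M=(U+W)/2$, all equal to
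zero at $\perp$. Define
\begin{gather*}
R_h=\max_{\cS_h}U-\min_{\cS_h}W,\qquad R=\max_hR_h,\qquad
D=\max_s\big(U(s)-W(s)\big),\\
\Eff=\{(s,a):\tU(s,a)\ge V^\star(s)\},\qquad m=|\Eff|.
\end{gather*}
Thus $R$ and $D$ are their $R^{\max}$ and $D^{\max}$. Valid envelopes satisfy
$W\le V^\star\le U$ and $0\le D\le R$. They also satisfy $m\ge S\ge H$, because
$\Eff$ contains an optimal action at every state.

\subsection{The $Q$-shaping algorithm}

Let $N^t(x)$ be the number of visits to $x$ before episode $t$. Let $\hP^t_x$
be the empirical law of the states that followed them, taken uniform on the
next layer if $N^t(x)=0$. Set $L=\ln(8SAHT/\delta)$. For $x$ in layer $h$ and
$n=N^t(x)$, the bonus is $b^t(x)=R_{h+1}$ if $n\le1$, and otherwise
\[
b^t(x)=\min\Big\{R_{h+1},\;2\sigma^t(x)\sqrt{\frac Ln}+\frac{14R_{h+1}L}{3n}\Big\},
\qquad
\sigma^t(x)=\sd_{\hP^t_x}(M)+\frac12\sqrt{\hP^t_x\big[(U-W)^2\big]}.
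\]
Working backwards through the layers, the algorithm computes
\[
\hQ^t(x)=\min\big\{r(x)+\hP^t_x\hV^t+b^t(x),\;\tU(x)\big\},\qquad
\hV^t(s)=\max_a\hQ^t(s,a).
\]
The policy $\pi^t$ is greedy for $\hQ^t$. Ties are broken by any rule that
depends only on the past.

\subsection{Envelopes from offline data}\label{sec:offalg}

This subsection is needed only for Theorem~\ref{thm:offline}. The data are $K$
independent trajectories of a behavior policy.

\begin{assumption}\label{ass:cov}
A trajectory of the behavior policy visits each pair with probability at least
$\dmin>0$.
\end{assumption}

Split the trajectories at random into $H$ batches of size at least
$\lfloor K/H\rfloor$. For $x$ in layer $h$, let $n(x)$ and $\hP_x$ be the count
and the empirical law in batch $h$. The envelopes are computed backwards from
\[
\tU(x)=r(x)+\hP_xU+\beta(x),\qquad \tW(x)=r(x)+\hP_xW-\beta(x).
\]
Here $\beta(x)=H-h$ if $n(x)\le1$. Otherwise, with $L_1=\ln(8SAH/\delta)$,
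\[
\beta(x)=\min\Big\{H-h,\;
2\max_{v\in\{U,W\}}\sd_{\hP_x}(v)\sqrt{\frac{L_1}{n(x)}}
+\frac{14(H-h)L_1}{3n(x)}\Big\}.
\]

\section{Theoretical bounds}\label{sec:bounds}

\subsection{Regret bound for $Q$-shaping}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:env}, with probability at least $1-3\delta$, the
envelopes are valid and $Q$-shaping satisfies
\begin{equation}\label{eq:main}
\Reg(T)\le 4e(R+D)\sqrt{LTHm}+e\,mL\big(3R+(10R+2Dd)\ln T\big).
\end{equation}
Since $d\le S$, this implies \eqref{eq:source}.
\end{theorem}

\begin{theorem}\label{thm:offline}
Under Assumption~\ref{ass:cov}, with probability at least $1-4\delta$,
$Q$-shaping with the envelopes of Section~\ref{sec:offalg} satisfies
\[
\Reg(T)\le\tO\bigg(R\sqrt{THm}+Rm+\sqrt{\frac{H^5}{K\dmin}}\;SHm\bigg).
\]
\end{theorem}

\begin{remark}[Explicit constants]
The appendix of \citet{reboul2025} states \eqref{eq:source} with constants.
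Apart from nonnegative multiples of $\sqrt T$, that bound is
\[
4e(R+D)\sqrt{LTHm}+e\,m\big(\tfrac{56}{3}RL+6DSH(L-\ln8)\big)\ln(1+T).
\]
It also follows from \eqref{eq:main}, because
$3+10\ln T\le\frac{56}3\ln(1+T)$, and $L\le3(L-\ln8)$ in the nonvacuous range
$\delta<1/4$. The Azuma--Hoeffding term in their derivation carries a factor
$H$ that is missing from their final formula. Our proof has no such term, so
their statement holds as printed.
\end{remark}

\begin{remark}[Coverage]
Each term of Theorem~\ref{thm:offline} occurs in their Theorem~2. Their
coverage assumption is displayed for states, but their proof uses it for
state--action pairs. Assumption~\ref{ass:cov} is the latter form.
\end{remark}

\subsection{Proof Sketch}

\paragraph{Random envelopes.}
We condition on the offline data once, for the whole run. The envelopes become
constants, so no conditional concentration theorem is needed.

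\paragraph{Exponential potential.}
Write $\hV-V^\star=2Df$. Optimism and clipping give $0\le f\le1/2$. Although
$f$ depends on the data, the empirical law at a pair has at most $T^d$ possible
values. Markov's inequality and a union bound over these values give, after $n$
visits,
\[
\hP_xf\le\ln P_xe^f+dL/n\qquad\text{for all $f$ at once.}
\]
Insert this into the update for $\hQ$. The suboptimality of the greedy action
at $s$ is then at most a cost depending on $n$, plus $2D(P_xe^f-e^{f(s)})$.
Along an episode, the last term telescopes to something nonpositive.

\paragraph{Summing the costs.}
The costs are nonnegative, so a multiplicative Chernoff bound compares their
expected and realized sums without a $\sqrt T$ term. The realized sum is
bounded by counting visits to the $m$ effective pairs.

\section{Discussion and conclusion}\label{sec:discussion}

The proof shows what the width of the envelopes does. It is the scale at which
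the value error can be exponentiated while the potential stays between $1$ and
$\sqrt e$. The correction term then costs $O(DdL/n)$ per visit, whatever the
horizon. We have not treated the $V$-shaping variant of \citet{reboul2025},
which needs a separate count of the visits to excluded states. Nor do we claim
that the factor $d$ is necessary.

\appendix

\section{$Q$-shaping: Proof of Theorem~\ref{thm:main}}\label{app:main}

Condition on the offline data, which does not change the law of the online
randomness. The envelopes are invalid with probability at most $\delta$. It
therefore suffices to prove \eqref{eq:main} with probability at least
$1-2\delta$ for \emph{fixed valid envelopes}.

\subsection{Preliminary Lemmas}

\begin{lemma}[Concentration]\label{lem:conc}
On an event $\mathcal E$ of probability at least $1-\delta$, for all $t\le T$
and all pairs $x$,
\begin{align}
|(\hP^t_x-P_x)V^\star|&\le b^t(x),\label{eq:bonusvalid}\\
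N^t(x)\big(\hP^t_xf-\ln P_xe^f\big)&\le dL
\qquad\text{for every real function $f$ on states.}\label{eq:types}
\end{align}
\end{lemma}

\begin{proof}
Fix $x$ in layer $h$. On $\cS_{h+1}$, the function $V^\star$ takes values in an
interval of length $R_{h+1}$, so the left side of \eqref{eq:bonusvalid} never
exceeds $R_{h+1}$. Since $|V^\star-M|\le(U-W)/2$, the triangle inequality gives
$\sd_{\hP^t_x}(V^\star)\le\sigma^t(x)$. Apply the empirical Bernstein inequality
\eqref{eq:eb} to $Y_{x,1},\dots,Y_{x,n}$ for each $2\le n<T$. It shows that
\eqref{eq:bonusvalid} fails for some $t$ with probability at most $4Te^{-L}$.

Whether \eqref{eq:types} holds depends only on the vector of next-state counts
at $x$. There are at most $d$ possible next states and each count is below $T$,
so there are at most $T^d$ such vectors. Fix one that violates
\eqref{eq:types}, let $n$ be its total, and fix a function $f$ witnessing the
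violation. If $Y_{x,1},\dots,Y_{x,n}$ have these counts, then
\[
\prod_{i=1}^n\frac{e^{f(Y_{x,i})}}{P_xe^f}>e^{dL}.
\]
The product has mean one, so by Markov's inequality this has probability at
most $e^{-dL}$.

The total failure probability is at most
$SA\big(4Te^{-L}+(Te^{-L})^d\big)\le5SATe^{-L}\le\delta$.
\end{proof}

\begin{lemma}[Ordering]\label{lem:order}
On $\mathcal E$, for all $t\le T$, we have $0\le\hV^t-V^\star\le D$, and every
pair played lies in $\Eff$.
\end{lemma}

\begin{proof}
If $\hV^t\ge V^\star$ on layer $h+1$, then \eqref{eq:bonusvalid} gives
$r(x)+\hP^t_x\hV^t+b^t(x)\ge Q^\star(x)$ on layer $h$. Since also
$\tU\ge Q^\star$, backward induction yields $Q^\star\le\hQ^t\le\tU$. Hence
$W\le V^\star\le\hV^t\le U$. A greedy pair $x=(s,a)$ satisfies
$\tU(x)\ge\hQ^t(x)=\hV^t(s)\ge V^\star(s)$.
\end{proof}

Define the cost of a pair with $n$ earlier visits by $c(0)=c(1)=3R$ and
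\[
c(n)=\min\Big\{3R,\;2(R+D)\sqrt{\frac Ln}+(10R+2Dd)\frac Ln\Big\}\qquad(n\ge2).
\]
Let $X_t=\sum_{h=1}^Hc(N^t(x^t_h))$. Write $\E_t$ for expectation given the
first $t-1$ episodes and $s^t_1$.

\begin{proposition}[Exponential Potential]\label{prop:pot}
On $\mathcal E$, for all $t\le T$,
\[
V^\star(s^t_1)-V^{\pi^t}(s^t_1)\le\sqrt e\;\E_tX_t .
\]
\end{proposition}

\begin{proof}
Fix the first $t-1$ episodes and $s^t_1$, and drop the superscript $t$. We use
\eqref{eq:bonusvalid}, \eqref{eq:types} and Lemma~\ref{lem:order} only at time
$t$, where they concern quantities that are now fixed. Write $\hV-V^\star=2Df$
with $0\le f\le1/2$, taking $f=0$ if $D=0$. The potential $\Phi=e^f$ satisfies
$1\le\Phi\le\sqrt e$ and $\Phi(\perp)=1$.

Let $x=(s,\pi(s))$, $n=N(x)$, and $g(x)=V^\star(s)-Q^\star(x)\ge0$. Then
\begin{equation}\label{eq:step}
g(x)+2Df(s)=\hQ(x)-Q^\star(x)\le2b(x)+2D\hP_xf\le c(n)+2D\ln P_x\Phi .
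\end{equation}
The equality holds because $x$ is greedy. The first inequality follows from the
update rule and \eqref{eq:bonusvalid}. For the second, the quantity
$2b(x)+2D(\hP_xf-\ln P_x\Phi)$ is always at most $2R+D\le3R$. For $n\ge2$ it is
also at most the other entry in $c(n)$, by \eqref{eq:types} and
$\sigma(x)\le(R+D)/2$.

Rearranging \eqref{eq:step} and using $\ln u\le u-1$ gives
\[
g(x)-c(n)\le2D\ln\frac{P_x\Phi}{\Phi(s)}\le2D\,\frac{P_x\Phi-\Phi(s)}{\Phi(s)}.
\]
Multiply by $\Phi(s)\in[1,\sqrt e]$. Since $g$ and $c$ are nonnegative,
\[
g(x)\le\sqrt e\,c(n)+2D\big(P_x\Phi-\Phi(s)\big).
\]
Sum this along the episode and apply $\E_t$. As
$g(x)=V^\star(s)-P_xV^\star-r(x)$, the left side telescopes to
$V^\star(s_1)-V^\pi(s_1)$. The last term telescopes to $2D(1-\Phi(s_1))\le0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We always have $0\le X_t\le3HR$. Combine Proposition~\ref{prop:pot} with
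Lemma~\ref{lem:chernoff}, noting that $\sqrt e/(1-e^{-1})<e$. With probability
at least $1-2\delta$, the event $\mathcal E$ holds and
\begin{equation}\label{eq:realized}
\Reg(T)\le e\Big(\sum_{t=1}^TX_t+3HR\ln\frac1\delta\Big).
\end{equation}
Let $n_x$ be the total number of visits to $x$. A pair is visited at most once
per episode, so $n_x\le T$ and its successive costs are $c(0),\dots,c(n_x-1)$.
These add up to at most
\[
6R+4(R+D)\sqrt{Ln_x}+(10R+2Dd)L\ln T .
\]
By Lemma~\ref{lem:order}, at most $m$ pairs are visited. Since $\sum_xn_x=TH$,
the Cauchy--Schwarz inequality gives
\[
\sum_{t=1}^TX_t\le6Rm+4(R+D)\sqrt{LTHm}+(10R+2Dd)\,mL\ln T .
\]
Finally, $6Rm+3HR\ln(1/\delta)\le3RmL$, because $H\le m$ and
$L\ge2+\ln(1/\delta)$. Substituting into \eqref{eq:realized} gives
\eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:offline}}\label{app:offline}

\paragraph{Validity.}
Fix $x$ in layer $h$. Let $U^\circ$ and $W^\circ$ be the truncations of $U$ and
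$W$ to $[0,H-h]$ on layer $h+1$. They depend only on batches $h+1,\dots,H$.
Given those batches and $n(x)$, the successors of $x$ in batch $h$ are i.i.d.\
with law $P_x$. Truncation does not increase a standard deviation. Thus
\eqref{eq:eb}, together with the trivial bound $H-h$, gives
\[
|(\hP_x-P_x)v|\le\beta(x)\qquad\text{for all $x$ and both }v\in\{U^\circ,W^\circ\},
\]
except with probability at most $8SAe^{-L_1}\le\delta$. Suppose that these
bounds hold and that $W\le V^\star\le U$ on layer $h+1$. On that layer
$V^\star\in[0,H-h]$, so $W\le W^\circ\le V^\star\le U^\circ\le U$. Hence
\[
\tW(x)\le r(x)+P_xW^\circ\le Q^\star(x)\le r(x)+P_xU^\circ\le\tU(x).
\]
Backward induction establishes Assumption~\ref{ass:env}.

\paragraph{Width.}
Let $\nu=K\dmin/H$. Each $n(x)$ is a sum of independent indicators and has mean
at least $\nu-1$. Apply Lemma~\ref{lem:chernoff} with $B=1$ and $\ell=L_1$.
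With probability at least $1-\delta$, every $x$ satisfies
$\nu/2\le n(x)+2L_1$, and hence $\max\{n(x),L_1\}\ge\nu/6$.

Each layer adds at most $H$ to the largest absolute value of $U$ and $W$, so
$|U|,|W|\le H^2$. Therefore
\[
\beta(x)\le7H^2\sqrt{\frac{L_1}{\max\{n(x),L_1\}}}\le7H^2\sqrt{\frac{6L_1}{\nu}},
\]
where we use $\beta(x)\le H$ if $n(x)\le L_1$, and the second entry of $\beta$
otherwise. Since $\tU(x)-\tW(x)=\hP_x(U-W)+2\beta(x)$, each layer adds at most
$2\max_x\beta(x)$ to the width. It follows that
\[
D\le2H\max_x\beta(x)\le35H\sqrt{\frac{H^5L_1}{K\dmin}} .
\]
This bound and the conclusion of Theorem~\ref{thm:main} hold together with
probability at least $1-4\delta$. In \eqref{eq:main}, use $D\le R$ in the first
term. In the second, use the bound above and $d\le S$. \qed

\section{Technical Lemmas}\label{app:tech}

\begin{theorem}[{Empirical Bernstein; \citealp[Theorem~4]{maurer2009}}]
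Let $Z_1,\dots,Z_n$ be i.i.d.\ in $[0,1]$, with $n\ge2$, sample mean
$\overline Z$ and unbiased sample variance $V_n$. For $\eta\in(0,1)$, with
probability at least $1-\eta$,
\[
\E Z_1-\overline Z\le\sqrt{\frac{2V_n\ln(2/\eta)}{n}}+\frac{7\ln(2/\eta)}{3(n-1)} .
\]
\end{theorem}

We use it in the following form. Let $\widehat p$ be the empirical law of
$n\ge2$ independent draws from $p$, and let $v$ be a fixed function with values
in an interval of length $B$. Rescale $v$ to $[0,1]$, apply the theorem to $Z$
and $1-Z$, and use $n-1\ge n/2$. For $\ell>0$, with probability at least
$1-4e^{-\ell}$,
\begin{equation}\label{eq:eb}
|(\widehat p-p)v|\le2\sd_{\widehat p}(v)\sqrt{\frac\ell n}+\frac{14B\ell}{3n}.
\end{equation}

The next inequality is standard; see \citet{dann2017} for a version for
indicators.

\begin{lemma}[Multiplicative Chernoff]\label{lem:chernoff}
Let $X_1,\dots,X_T\in[0,B]$ be adapted to a filtration $(\mathcal H_t)_{t\ge0}$.
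Put $\mu_t=\E[X_t\mid\mathcal H_{t-1}]$ and $\gamma=1-e^{-1}$. For $\ell>0$,
with probability at least $1-e^{-\ell}$,
\[
\gamma\sum_{t=1}^T\mu_t\le\sum_{t=1}^TX_t+B\ell .
\]
\end{lemma}

\begin{proof}
The case $B=0$ is trivial, so rescale to $B=1$. Convexity gives
$e^{-u}\le1-\gamma u$ on $[0,1]$, and so
$\E[e^{-X_t}\mid\mathcal H_{t-1}]\le e^{-\gamma\mu_t}$. Thus
$\E\exp\big(\sum_t(\gamma\mu_t-X_t)\big)\le1$, and Markov's inequality gives
the claim.
\end{proof}

\end{document}
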